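\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,framed,fullpage,microtype,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\kl}{kl}
\newcommand{\Ada}{\mathrm{Ada}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Solve}{\textup{\textsc{Solve}}}
\newcommand{\Test}{\textup{\textsc{Test}}}
\newcommand{\Fit}{\textup{\textsc{Fit}}}

\title{Optimal Rates for Every Learning Problem\\in Adaptive Data Analysis}
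\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses that are chosen in light of earlier results on the same dataset need more data than analyses fixed in advance. For estimating means, the optimal dependence on the number $k$ of analyses and on the error $\alpha$ was found only recently. For other analyses, the general tools are sufficient conditions such as differential privacy and average leave-one-out KL stability, and their guarantees lose polynomial factors in $1/\alpha$.

We characterize the optimal rate for every learning problem with a bounded loss, up to logarithmic factors in the sample size and the error, whenever $k\ge1/\alpha^2$. Solving $k$ adaptively chosen instances takes as many samples as minimizing the empirical loss \emph{once} with an algorithm whose leave-one-out Hellinger influence, averaged over any prefix of its input, is at most $1/k$. Both directions are general reductions, with no dependence on the dimension or on the number of hypotheses. The statement is false if one averages only over the whole input.

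As a consequence, an $\varepsilon$-differentially private empirical risk minimizer with $\varepsilon\le\alpha$ supports about $1/\varepsilon^2$ adaptive analyses, where the known transfer theorems give $\alpha^2/\varepsilon^2$. For a class of VC dimension $v$, the sample complexity lies between $\tilde\Omega(v\sqrt k/\alpha)$ and $\tilde O(vk/\alpha)$. Both ends are attained, the upper one by halfspaces.
\end{abstract}

\section{Introduction}

A dataset is rarely analyzed once. One fits a model, looks at the result, changes the features or the subpopulation of interest, and fits again. The later analyses then depend on the sample, and guarantees proved for a fixed analysis no longer apply. Collecting fresh data each time restores them, at a cost proportional to the number of analyses. The theory of adaptive data analysis \cite{DFH15,HU14} asks how much of this cost is necessary.

The answer is now known when each analysis is a statistical query, that is, a request for the mean of a bounded function. Dwork et al.~\cite{DFH15} and Bassily et al.~\cite{BNS16} showed that $\tilde O(\sqrt k/\alpha^2)$ samples suffice to answer $k$ adaptive queries with error $\alpha$. Steinke and Ullman \cite{SU15}, following Hardt and Ullman \cite{HU14}, showed that $\Omega(\sqrt k/\alpha)$ are necessary. The gap stood for a decade, until Gribelyuk et al.~\cite{GLL26} gave a mechanism that uses $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples.

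Many analyses return a classifier, a regression function or a selected model. The general approach to these is algorithmic stability. Bassily et al.~\cite{BNS16} treat optimization queries through differential privacy. Feldman and Steinke \cite{FS18} asked for a weaker notion that still composes adaptively and implies generalization, and proposed average leave-one-out KL (ALKL) stability. Both approaches give each analysis a divergence budget of about $\alpha^2/k$ per data point, which is already suboptimal for means. Neither says when a better mechanism exists. The known lower bounds, for their part, rely on fingerprinting arguments designed for means.

This leaves the basic question open. Given an arbitrary learning problem, how many samples are needed to solve $k$ adaptively chosen instances of it with error $\alpha$? Is there a stability notion that gives the right answer?

\subsection{Our Contributions}

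We show that a variant of ALKL stability gives the right answer for every bounded loss.

A \emph{problem} is a loss function $\ell:\Y\times\X\to[0,1]$, where $\Y$ is a set of hypotheses and $\X$ is a set of data points. We take both sets to be finite, and none of our constants depends on their sizes. For a nonnegative measure $w$ on $\X$, write $w[f]=\sum_xw(x)f(x)$ and define the excess loss
\[
\err(y,w)=w[\ell(y,\cdot)]-\min_{y'\in\Y}w[\ell(y',\cdot)].
\]
We make two standing assumptions. First, $\X$ contains a \emph{null point} $\star$ with $\ell(\cdot,\star)=0$, which lets the analyst restrict attention to a subpopulation. Second, the problem is not degenerate: there are $x,x'\in\X$ such that $\max\{\err(y,\delta_x),\err(y,\delta_{x'})\}\ge1/2$ for every $y$. Here $\delta_x$ is the point mass at $x$.

\begin{defn}[Adaptive sample complexity]
A mechanism receives $n$ independent samples from an unknown distribution $\cP$ on a finite universe $\Z$. In round $j=1,\dots,k$, an analyst who knows $\cP$ and the previous answers chooses a query $g_j:\Z\to\X$, and the mechanism returns $y_j\in\Y$. The mechanism succeeds if $\err(y_j,g_j(\cP))\le\alpha$ for all $j$. Let $\Ada_k(\alpha)$ be the least $n\ge1$ such that, for every $\Z$, some mechanism succeeds with probability at least $2/3$ for every $\cP$ and every analyst.
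\end{defn}

The map $g_j$ is the analyst's choice of features, labels and subpopulation. The mechanism is unrestricted. It may keep state, and its answers need not be accurate on its own sample. Statistical queries correspond, by binary search, to the problem with $\ell(0,x)=x$ and $\ell(1,x)=1-x$ for $x$ in a fine grid in $[0,1]$.

Our stability notion concerns a single run on a fixed dataset. We identify a tuple with its empirical distribution, and write $A(s)$ for the output distribution of $A$ on $s$. The Hellinger distance is $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$.

\begin{defn}[Prefix stability]\label{def:prefix}
A randomized algorithm $A:\X^n\to\Y$ is \emph{$\varepsilon$-prefix stable} if there are randomized algorithms $A_1,\dots,A_n:\X^{n-1}\to\Y$ such that, for all $s\in\X^n$ and all $r\in[n]$,
\[
\frac1r\sum_{p=1}^r\Inf_p(s)\le\varepsilon,\qquad\text{where}\qquad \Inf_p(s)=H^2\big(A(s),A_p(s_{-p})\big)
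\]
and $s_{-p}$ is $s$ without its $p$th entry. We call $A$ an \emph{$\alpha$-ERM} if $\E_{y\sim A(s)}\err(y,s)\le\alpha$ for all $s$. Let $\Stab_k(\alpha)$ be the least $n\ge1$ for which there is a $(1/k)$-prefix stable $\alpha$-ERM on $\X^n$.
\end{defn}

We call $\Inf_p$ the \emph{influence} of position $p$. Keeping only $r=n$ and replacing $H^2$ by KL divergence gives ALKL stability.

\begin{thm}[Main Theorem]\label{thm:main}
There is an absolute constant $C$ such that for every problem, every $0<\alpha\le1/16$ and every $k\ge1/\alpha^2$,
\begin{align}
\Stab_k(4\alpha)&\le C\log(1/\alpha)\cdot\Ada_k(\alpha),\label{eq:nec}\\
\Ada_k\big(C\alpha\log(1/\alpha)\big)&\le C\log^6k\cdot\Stab_k(\alpha).\label{eq:suf}
\end{align}
\end{thm}

Thus the value of a $k$-round game is determined by a quantity that involves no analyst, no population and no interaction. The right budget per analysis is $1/k$, with no factor of $\alpha$. Throughout, $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $k$ and $1/\alpha$.

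The first consequence is a transfer theorem for differential privacy that loses only logarithms.

\begin{cor}\label{cor:dp}
Let $\alpha\le1/16$ and $k\ge1/\alpha^2$. If a problem has an $(\varepsilon,\delta)$-differentially private $\alpha$-ERM on $n$ points with $\varepsilon^2+4\delta\le1/k$, then $\Ada_k(C\alpha\log(1/\alpha))=\tilde O(n)$. In particular, every problem satisfies $\Ada_k(\alpha)=\tilde O(\sqrt k\log|\Y|/\alpha)$.
\end{cor}

The route through \cite{BNS16} needs $\varepsilon\lesssim\alpha/\sqrt k$ and gives $\tilde O(\sqrt k\log|\Y|/\alpha^2)$. Theorem~\ref{thm:main} also gives tight bounds for problems that are hard to solve privately.

\begin{cor}\label{cor:vc}
Consider binary classification with the zero-one loss. Let $\alpha$ be at most a small absolute constant and let $k\ge1/\alpha^2$. Every class of VC dimension $v\ge1$ satisfies
\[
\tilde\Omega\big(v\sqrt k/\alpha\big)\le\Ada_k(\alpha)\le\tilde O\big(vk/\alpha\big).
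\]
The class of all functions on $v$ points attains the lower bound. Halfspaces in $\mathbb R^{v+1}$, on a suitable finite set of points depending on $k$, need $\tilde\Omega(vk/\alpha)$ samples.
\end{cor}

Sample splitting uses about $vk/\alpha^2$ samples. So in this range reuse always saves a factor of about $1/\alpha$, and for halfspaces at unbounded precision it saves no more.

Our results have some limitations. For $k<1/\alpha^2$, the upper bound can be applied with $k$ raised to $1/\alpha^2$, but it then need not be tight. The analyst behind \eqref{eq:nec} is computationally unbounded and, as in the unconditional bound of \cite{SU15}, uses an exponentially large universe. We also do not know whether prefix stability can always be upgraded, at a small cost, to a bound on every individual influence.

\subsubsection{Prefix stability and data reuse}

To prove \eqref{eq:nec}, we follow the analyst's posterior probability $q_a$ that member $a$ of the population is absent from the sample. Averaging the mechanism's next answer over the posterior defines an algorithm whose input is the whole population. By Bayes' rule, the influence of $a$ on this algorithm is exactly twice the expected relative decrease of $\sqrt{q_a}$. These decreases telescope, so in some round the algorithm is stable. No fingerprinting code is needed, which is why the argument applies to every problem.

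For \eqref{eq:suf}, a budget of $1/k$ per analysis is far too generous to keep empirical averages within $\alpha$ of the truth. Gribelyuk et al.~\cite{GLL26} overcome this for means. They show that a differentially private interaction leaves some bounded reweighting of the sample accurate, and they learn such a reweighting from a hierarchy of further samples. We use their hierarchy. The obstacle is that an averaged notion of stability does not guarantee that such a reweighting exists. The analyst can aim all the leakage at a small subpopulation and learn exactly which of its members were sampled. No reweighting can then stand in for the other members, and the mechanism does not know which subpopulation is under attack.

We deal with this by keeping reserve samples, called \emph{tiers}. Tier $t$ carries total weight $O(2^{-t})$ and is fed only to the first $2^{-t}n$ positions of the stable algorithm. By prefix stability, its leakage is smaller by a factor of $2^{-t}$. The part of the population that tier $t$ fails to represent is therefore light enough for tier $t+1$ to carry. After $\log(1/\alpha)$ tiers the remainder is negligible. Multiplicative updates, with a learning rate proportional to $2^{-t}$ in tier $t$, find suitable weights without identifying the attacked subpopulation. Remark~\ref{rem:avg} shows that the prefixes cannot be dropped from the definition.

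\subsection{Related work}

The closest works are \cite{FS18} and \cite{GLL26}. Definition~\ref{def:prefix}, including the auxiliary algorithms $A_p$, is modelled on \cite{FS18}. From \cite{GLL26} we take the hierarchy with geometrically decreasing caps on the number of corrections, the coupled updates of adjacent levels, and the construction of reference weights by revealing the sample one point at a time. Their bound for unrestricted domains is, up to logarithms and at constant confidence, the two-hypothesis case of Corollary~\ref{cor:dp}. Our proof of Theorem~\ref{thm:main} is self-contained. Its new ingredients are prefix stability, the tiers, and the converse \eqref{eq:nec}.

Hiding queries with one-time pads and withdrawing identified individuals are ideas of \cite{HU14,SU15}. Further lower bounds for statistical queries appear in \cite{NSS18,LT25}. Other sufficient conditions for reuse include compression \cite{CLN16}, stable medians \cite{FS17} and subsampling \cite{Bla23}. Ligett and Shenfeld \cite{LS19} give a stability notion that is necessary and sufficient for a sample-accurate mechanism to generalize. Their notion depends on the data distribution and describes a given mechanism, whereas Theorem~\ref{thm:main} compares the best possible mechanism with the best one-shot algorithm. Our tests are charged only when they fire, as in the sparse vector technique \cite{DNR09} and target charging \cite{CL23}.

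\section{Notation, Definitions, \& Key Properties}

We use the following standard facts. The Hellinger distance is a metric, is at least the total variation distance, and satisfies the data processing inequality. Its square is jointly convex. If two joint distributions have the same first marginal, their squared distance is the expected squared distance between the conditional distributions. If $s$ and $s'$ differ only in position $p$, then the triangle inequality gives
\begin{equation}\label{eq:replace}
H\big(A(s),A(s')\big)\le\sqrt{\Inf_p(s)}+\sqrt{\Inf_p(s')}.
\end{equation}
The function $\err(y,\cdot)$ is a maximum of linear functions with coefficients in $[-1,1]$. Hence $|\err(y,w)-\err(y,w')|\le\|w-w'\|_1$.

Our first lemma is the composition property. Inequalities of this form appear in \cite{Jay09,FHQR24}; we include a short proof.

\begin{lem}[Composition]\label{lem:comp}
Let $\mu$ and $\nu$ be distributions of a finite sequence $(O_1,\dots,O_T)$, generated by conditional distributions $\mu_j$ and $\nu_j$. Put $H_j=H(\mu_j(\cdot|O_{<j}),\nu_j(\cdot|O_{<j}))$ and $b=\E_\mu\sum_jH_j^2$. Then $H^2(\mu,\nu)\le13b$.
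\end{lem}
\begin{proof}
Work under $\mu$ and let $U_j=\sqrt{\nu_j(O_j|O_{<j})/\mu_j(O_j|O_{<j})}-1$. Given $O_{<j}$, this variable has mean $-H_j^2/2$ and second moment at most $H_j^2$. So the martingale sum $W=\sum_j(U_j+H_j^2/2)$ has $\E W=0$ and $\E W^2\le b$. We claim that
\[
1-\prod_j(1+U_j)\le-W+W^2+\frac12\sum_jH_j^2+5\sum_jU_j^2 .
\]
If every $U_j\ge-1/2$, then $\ln(1+u)\ge u-u^2$ gives $\prod_j(1+U_j)\ge1+\sum_jU_j-\sum_jU_j^2$, and the claim follows. Otherwise the right side is at least $-1/4+5/4=1$. The left side has expectation $H^2(\mu,\nu)/2$, and the right side has expectation at most $13b/2$.
\end{proof}

The next lemma limits how far a stable algorithm can move. The weight in its proof is the arcsine density familiar from Tardos codes \cite{Tar03}.

\begin{lem}\label{lem:path}
Suppose that an algorithm $A$ on $\{x,x'\}^r$ has $\sum_{p\le r}\Inf_p(z)\le\Lambda$ for all $z$. Then $H(A(x,\dots,x),A(x',\dots,x'))\le\pi\sqrt{r\Lambda}$.
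\end{lem}
\begin{proof}
Let the entries of $Z$ independently equal $x'$ with probability $\theta$ and $x$ otherwise, and put $F(\theta)=\E\sqrt{A(Z)}\in\mathbb R^\Y$. Write $Z^{p\gets x}$ for $Z$ with entry $p$ set to $x$. By \eqref{eq:replace} and the inequality $(a+b)^2\le(\theta a^2+(1-\theta)b^2)/(\theta(1-\theta))$,
\[
\|F'(\theta)\|_2\le\sum_p\E\Big[\sqrt{\Inf_p(Z^{p\gets x'})}+\sqrt{\Inf_p(Z^{p\gets x})}\Big]
\le\sum_p\sqrt{\frac{\E\Inf_p(Z)}{\theta(1-\theta)}}\le\sqrt{\frac{r\Lambda}{\theta(1-\theta)}}.
\]
Integrate over $\theta\in(0,1)$.
\end{proof}

\begin{cor}\label{cor:floor}
If $\alpha\le1/16$ and $k\ge1/\alpha^2$, then $\Stab_k(\alpha)\ge\sqrt k/(100\alpha)$.
\end{cor}
\begin{proof}
Take a $(1/k)$-prefix stable $\alpha$-ERM on $n$ points. Let $r=\lceil16\alpha n\rceil$, fill the positions after $r$ with $\star$, and take $x,x'$ from the nondegeneracy assumption. By Markov's inequality, the event $\err(y,\delta_x)<1/2$ has probability at least $7/8$ when the first $r$ entries are all $x$, and at most $1/8$ when they are all $x'$. Lemma~\ref{lem:path} gives $3/4\le\pi r/\sqrt k$. Since $\sqrt k\ge16$, we get $16\alpha n\ge r-1\ge0.17\sqrt k$.
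\end{proof}

\section{Prefix Stability \& Necessity}

In this section we extract a stable algorithm from an arbitrary accurate mechanism. The following proposition implies \eqref{eq:nec}.

\begin{prop}\label{prop:nec}
Let $\alpha\le1/2$, $k\ge1/\alpha$ and $L=\lceil\log_2(1/\alpha)\rceil$. Then $\Stab_k(4\alpha)\le240L\cdot\Ada_k(\alpha)$.
\end{prop}

Let $n=\Ada_k(\alpha)$. We first prevent the mechanism from looking at a query outside its sample.

\begin{lem}\label{lem:pad}
For every finite set $U$ there is a randomized \emph{responder} with the following properties. It starts by drawing $n$ uniform elements of $U$, which form a set $I$. In each of $k$ rounds it receives a tuple $x\in\X^U$, reads only the entries in $I$, and returns some $y\in\Y$. For every deterministic strategy that chooses the tuples from the previous answers, with probability at least $2/3$ all rounds satisfy $\err(y,x)\le\alpha$.
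\end{lem}
\begin{proof}
Identify $\X$ with a cyclic group and take an accurate mechanism for $\Z=U\times\X^k$. Draw independent uniform keys $K_a\in\X^k$ for $a\in U$, and let $\cP$ be uniform on $\{(a,K_a):a\in U\}$. To submit $x$ in round $j$, set $c_a=x_a-K_{a,j}$ and ask the query $g_j(a,\kappa)=c_a+\kappa_j$. Then $g_j(\cP)$ is the empirical distribution of $x$. The mechanism succeeds with probability at least $2/3$ for each choice of keys, and hence for random keys.

Let $I$ be the set of indices in its sample. For $a\notin I$, the key $K_{a,j}$ is independent of the sample and of everything that happened before round $j$. So we may replace $c_a$ by a fresh uniform element without changing the joint distribution of $I$ and the answers. The resulting simulation is the responder.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Let $N=240Ln$. For $0\le t<L$, let $J_t$ be the set of integers in $(2^{-t-1}N,\,2^{-t}N]$, and discard the sets that are empty. At most $\alpha N$ positions of $[N]$ lie in no $J_t$. Take a set $U$ of size $2N$ with disjoint subsets $U_t$ of size $2|J_t|$, and take the responder of Lemma~\ref{lem:pad}.

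The sum $\sum_t|I\cap U_t|/|J_t|$ has expectation at most $Ln/N=1/240$, so it is at most $1/24$ with probability at least $9/10$. From now on we condition the responder's randomness on this event. Its failure probability against any strategy is then at most $10/27$.

\emph{An algorithm for each history.} A history $h$ is a list of tuples and answers that has positive probability. Condition the responder's randomness on its giving those answers to those tuples, and let $q_a(h)=\Pr[a\notin I\mid h]$. For every $h$,
\begin{equation}\label{eq:post}
\sum_t\frac1{|J_t|}\sum_{a\in U_t}\big(1-q_a(h)\big)\le\frac1{24}.
\end{equation}
In particular, at most $|J_t|/12$ elements of $U_t$ have $q_a(h)<1/2$. We can therefore assign to the positions $p\in J_t$ distinct elements $a(p)\in U_t$ with $q_{a(p)}(h)\ge1/2$. The assignment depends only on $h$.

For $s\in\X^N$, let $x(s)\in\X^U$ have entry $s_p$ at $a(p)$ and $\star$ everywhere else. Let $A_h(s)$ be the distribution of the next answer on the tuple $x(s)$, conditioned on $h$. Let $A_{h,p}$ be the same distribution conditioned also on $a(p)\notin I$. The responder reads only entries in $I$, so $A_{h,p}$ is a function of $s_{-p}$. Positions outside all the $J_t$ are not used, and for them we take $A_{h,p}=A_h$. With the resulting influences, define
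\[
\lambda_h(s)=\sum_t\frac1{|J_t|}\sum_{p\in J_t}\Inf_p(s),\qquad
\phi_h(s)=\Pr_{y\sim A_h(s)}\big[\err(y,x(s))>\alpha\big].
\]

\emph{Influence is paid for by the posterior.} Suppose that $x(s)$ is submitted and the answer $y$ extends $h$ to $h'$. For $a=a(p)$, Bayes' rule gives
\[
q_a(h')=q_a(h)\,\frac{A_{h,p}(s_{-p})(y)}{A_h(s)(y)}.
\]
Taking square roots and averaging over $y\sim A_h(s)$, we get
\[
\E\sqrt{q_a(h')}=\sqrt{q_a(h)}\,\Big(1-\tfrac12\Inf_p(s)\Big)\le\sqrt{q_a(h)}-\tfrac13\Inf_p(s).
\]
For every other $a$ we have $\E q_a(h')=q_a(h)$, and so $\E\sqrt{q_a(h')}\le\sqrt{q_a(h)}$. Thus the potential
\[
\Phi(h)=\sum_t\frac1{|J_t|}\sum_{a\in U_t}\Big(1-\sqrt{q_a(h)}\Big)
\]
increases in expectation by at least $\lambda_h(s)/3$. By \eqref{eq:post}, it always lies in $[0,1/24]$. Under any strategy of this form, the values $\lambda_h(s)$ in the $k$ rounds therefore have expected sum at most $1/8$.

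\emph{Choosing a history.} Consider the strategy that, at history $h$, submits $x(s)$ for an $s$ maximizing $\lambda_h(s)+\phi_h(s)$. Denote the maximum by $c(h)$. Let $h_j$ be the history before round $j$, and let $G_j$ be the event that all answers in $h_j$ are $\alpha$-accurate. The expectation of $\mathbf 1_{G_j}\phi_{h_j}(s)$ is the probability that the first failure occurs in round $j$. Hence
\[
\sum_{j=1}^k\E\big[\mathbf 1_{G_j}\,c(h_j)\big]\le\frac18+\frac{10}{27}<\frac12 .
\]
Each $G_j$ has probability greater than $1/2$, so some history $h$ has $c(h)\le1/k$.

We check that $A_h$ has the required properties. If $J_t$ meets $[r]$, then $|J_t|\le\min J_t\le r$. So $\sum_{p\le r}\Inf_p(s)\le r\lambda_h(s)\le r/k$ for all $s$ and $r$. Moreover $\err(y,s)\le2\err(y,x(s))+\alpha$, where the last term accounts for the unused positions. The expected excess loss is thus at most $3\alpha+\phi_h(s)\le3\alpha+1/k\le4\alpha$.
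\end{proof}

\section{Analysis of our Algorithm}

We now prove \eqref{eq:suf}. Let $A$ be a $(1/k)$-prefix stable $\alpha$-ERM on $n=\Stab_k(\alpha)$ points. We may assume that $\alpha$ is below a small absolute constant, because otherwise $C\alpha\log(1/\alpha)\ge1$ for large $C$ and every answer is accurate. By Corollary~\ref{cor:floor},
\begin{equation}\label{eq:nlarge}
n\ge\frac{\sqrt k}{100\alpha}\ge\frac1{100\alpha^2}.
\end{equation}
With $C_0$ a large absolute constant, set
\begin{gather*}
\gamma=200\alpha,\qquad L=\lceil\log_2(1/\alpha)\rceil,\qquad D=\lceil\log_2(1/\gamma^2)\rceil,\qquad m=\lceil C_0n\ln^4k\rceil,\\
\eta=\gamma/48,\qquad\beta=3\ln k/\gamma,\qquad\rho=\lceil\log_2(100k)\rceil,\qquad\tau_d=(6d+2)\gamma.
\end{gather*}

The mechanism uses samples $S_{d,t,i}$ indexed by a \emph{level} $d\in\{0,\dots,D\}$, a \emph{tier} $t\in\{0,\dots,L\}$ and $i\in[m]$. There are $O(n\log^6k)$ of them. Each has a weight $w_{d,t,i}\in(0,2]$, and level $d$ defines the measure
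\[
w_d=\frac1m\sum_{t,i}w_{d,t,i}\,\delta_{S_{d,t,i}}.
\]
The \emph{mass} of tier $t$ in level $d$ is $\frac1m\sum_iw_{d,t,i}$. A level is \emph{balanced} if each tier $t$ has mass at most $2^{1-t}$. Let $\tilde w_d$ be obtained from $w_d$ by scaling down each tier that exceeds this bound until it meets it. For a balanced level, $\tilde w_d=w_d$.

Tier $t$ is allotted the set $J_t$ of integer positions in $(2^{-t-1}n,\,2^{-t}n]$, of which it fills at most $b_t=\lceil|J_t|/2\rceil$. By \eqref{eq:nlarge} and prefix stability,
\begin{equation}\label{eq:tier}
b_t\ge2^{-t-3}n\qquad\text{and}\qquad\sum_{p\in J_t}\Inf_p(z)\le\Lambda_t:=2^{-t}n/k\quad\text{for all }z\in\X^n.
\end{equation}
For a query $g$ and a measure $w$ on $\Z$, we abbreviate $\err(y,g(w))$ to $\err_g(y,w)$. The mechanism is given in Figure~\ref{fig:alg}. After aborting, it returns a fixed hypothesis in all remaining rounds.

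\begin{figure}[ht]
\begin{framed}
\noindent Initially $w_{d,0,i}=1$, and $w_{d,t,i}=\alpha^4$ for $t\ge1$. Weights persist across queries. The subroutines refer to the current query $g$.

\medskip\noindent
$\Solve(d)$: Accept each point of level $d$ independently with probability $nw_{d,t,i}/(32m)$. In each tier $t$, if more than $b_t$ points are accepted, keep a uniformly random $b_t$ of them; otherwise keep them all. Place the images under $g$ of the kept points in uniformly random distinct positions of $J_t$. Fill all other positions with $\star$, run $A$, and return its output.

\medskip\noindent
$\Test(d,y,\tau)$: \emph{Fire} with probability $\sigma\big(\beta(\err_g(y,\tilde w_d)-\tau)\big)$, where $\sigma(u)=1/(1+e^{-u})$.

\medskip\noindent
$\Fit(d)$: Up to $\rho$ times, draw $y\gets\Solve(d)$ and run $\Test(d,y,2\gamma)$. Return the first $y$ for which the test does not fire. Abort if there is none.

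\medskip\noindent
\textbf{On query $g$:}
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Let $y\gets\Fit(0)$.
\item Run $\Test(d,y,\tau_d)$ for $d=1,\dots,D$, stopping at the first test that fires. If none fires, answer $y$ and wait for the next query.
\item Let $d$ be the level that fired. Let $y'\gets\Fit(d)$ and $f=\ell(y,g(\cdot))-\ell(y',g(\cdot))$.
\item Make a \emph{correction at level $d$}: for all $t$ and $i$,
\begin{align*}
w_{d,t,i}&\gets\min\big\{2,\ w_{d,t,i}\exp\big(-\eta2^{-t}f(S_{d,t,i})\big)\big\},\\
w_{d-1,t,i}&\gets\min\big\{2,\ w_{d-1,t,i}\exp\big(2\eta2^{-t}f(S_{d-1,t,i})\big)\big\}.
\end{align*}
\item If there have now been $2^{D-d}$ corrections at level $d$ in total, abort. Otherwise go to step 1.
\end{enumerate}
\end{framed}
\caption{Answering adaptive queries with a prefix stable algorithm $A$.}\label{fig:alg}
\end{figure}

Since $2^D\le k$, there are at most $k$ corrections, and step 1 runs at most $2k$ times. So $\Fit(d)$ is called at most $2k\cdot2^{-d}$ times for each $d$, and $\Fit$ is called at most $3k$ times in all.

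Fix $\cP$ and an analyst, who is deterministic without loss of generality. The \emph{transcript} $T$ lists the queries and the outputs of all calls to \Solve{} and \Test, padded to a fixed length. At every moment, the weight of a point is a function of that point and of the transcript so far.

\subsection{Stability of our algorithm}

\emph{Deleting} a point means running a subroutine with the weight of that point set to zero. The stability bounds below hold whether or not the level is balanced. This matters because we will use them to prove that the levels stay balanced.

\begin{lem}\label{lem:solve}
Fix the sample, the weights and the query. Let $\mu$ be the output distribution of $\Solve(d)$, and let $\mu_{-i}$ be its output distribution with point $i$ deleted.
\begin{enumerate}
\item[(a)] For each tier $t$, the sum of $H^2(\mu,\mu_{-i})$ over the points of that tier is at most $4\Lambda_t$.
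\item[(b)] If level $d$ is balanced, then $\E_{y\sim\mu}\err_g(y,w_d)\le96\alpha<\gamma/2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $a_i$ be the acceptance probability of point $i$, let $\mu_{+i}$ be the output distribution given that $i$ is accepted, and let $h_i=H(\mu_{+i},\mu_{-i})$. We claim that
\begin{equation}\label{eq:hi}
\sum_{i\text{ in tier }t}a_ih_i^2\le4\Lambda_t.
\end{equation}
Since $\mu=a_i\mu_{+i}+(1-a_i)\mu_{-i}$, convexity gives $H^2(\mu,\mu_{-i})\le a_ih_i^2$, so the claim implies (a).

To prove it, couple the input $z$ to $A$ when $i$ is accepted with the input $z'$ when it is not. Use the same acceptance decisions for all other points, and generate $z'$ first. Suppose that $c$ other points of tier $t$ are accepted. If $c<b_t$, put $i$ in a uniformly random unfilled position of $J_t$. There are at least $b_t$ of these. If $c\ge b_t$, then with probability $b_t/(c+1)$ put $i$ in place of a uniformly random one of the $b_t$ kept points, and otherwise let $z=z'$. This gives $z$ its correct distribution.

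If $i$ is kept, then $z$ and $z'$ differ only at its position $p(i)$. Conditioned on this event and on the placement of the other points in $z'$, the position $p(i)$ is uniform over at least $b_t$ positions of $J_t$. By convexity, \eqref{eq:replace} and \eqref{eq:tier},
\[
a_ih_i^2\le2\E\big[\mathbf 1_{\{i\text{ kept}\}}\Inf_{p(i)}(z)\big]+2\Pr[i\text{ kept}]\,\frac{\Lambda_t}{b_t},
\]
where the right side refers to an unconditioned run of \Solve. Kept points occupy distinct positions and number at most $b_t$. So each of the two terms sums to at most $2\Lambda_t$, which proves \eqref{eq:hi}.

For (b), let $N_t$ be the number of points accepted in tier $t$. Balance gives $\mathrm{Var}\,N_t\le\E N_t\le2^{-t-4}n\le b_t/2$. Using $(u-c)_+\le u^2/(4c)$ for $c>0$, the expected number of accepted points that are not kept is
\[
\E(N_t-b_t)_+\le\frac{\mathrm{Var}\,N_t}{4(b_t-\E N_t)}\le\frac14 .
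\]
Now let $i$ range over the whole level, and let $x_i$ be the image of point $i$ under $g$. Let $y^*$ be optimal for $g(w_d)$ and put $f_i(y)=\ell(y,x_i)-\ell(y^*,x_i)$. As $A$ is an $\alpha$-ERM, the expected sum of $f_i(y)$ over the kept points is at most $\alpha n$. Therefore
\[
\sum_ia_i\,\mu_{+i}[f_i]=\E\sum_{i\text{ accepted}}f_i(y)\le\alpha n+\frac{L+1}4\le2\alpha n.
\]
Each $f_i$ takes values in an interval of length one, so $\mu[f_i]\le\mu_{+i}[f_i]+h_i$. We have $\sum_ia_i\le n/8$ by balance and $\sum_ia_ih_i^2\le8n/k$ by \eqref{eq:hi}. Cauchy--Schwarz gives $\sum_ia_ih_i\le n/\sqrt k\le\alpha n$. Hence
\[
\frac n{32}\,\E_{y\sim\mu}\err_g(y,w_d)=\sum_ia_i\,\mu[f_i]\le3\alpha n.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:test}
Fix the sample, the weights and the query. Let $\mu$ and $\mu_{-i}$ be the output distributions of $\Test(d,y,\tau)$ before and after deleting point $i$. For each tier $t$, the sum of $H^2(\mu,\mu_{-i})$ over the points of that tier is at most $16\cdot2^{-t}\beta^2\,\mu(\textup{fire})/m$.
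\end{lem}
\begin{proof}
Let $\tilde w_i$ be the scaled weight of point $i$. Deleting $i$ can only increase the other scaled weights in its tier, and it does not increase the scaled mass of the tier. So the measure $\tilde w_d$ changes by at most $\Delta_i=2\tilde w_i/m$ in $\ell_1$, and $\err_g(y,\tilde w_d)$ changes by at most $\Delta_i$. Note that $\beta\Delta_i\le4\beta/m\le1$.

The curve $u\mapsto(\sqrt{\sigma(u)},\sqrt{1-\sigma(u)})$ has squared speed $\sigma(u)(1-\sigma(u))/4$, and $\sigma$ changes by a factor of at most $e$ on an interval of length one. Thus $H^2(\mu,\mu_{-i})\le\beta^2\Delta_i^2\,\mu(\textup{fire})$. Finally, $\sum_i\Delta_i^2\le(8/m^2)\sum_i\tilde w_i\le16\cdot2^{-t}/m$.
\end{proof}

We now combine these bounds to control what the transcript reveals about a typical point of each tier. Call $(S_{d,0,i},\dots,S_{d,L,i})$ the $i$th \emph{row} of level $d$. Let $\cQ_{d,t,i}$ be the conditional distribution of $S_{d,t,i}$ given $T$ and the first $i-1$ rows of level $d$.

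\begin{prop}\label{prop:leak}
For all $d$ and $t$,
\[
\frac1m\sum_{i=1}^m\E H^2(\cQ_{d,t,i},\cP)\le2^{-d-t}\lambda,\qquad\text{where}\qquad\lambda=O\Big(\frac1{C_0\ln^3k}\Big).
\]
\end{prop}
\begin{proof}
Compare the true experiment with the one in which point $(d,t,i)$ is deleted in every call. Let $\epsilon_i$ be the Hellinger distance between the two joint distributions of the sample and the transcript. Given the sample and a transcript prefix, all other points have the same weights in both experiments. So the next step can differ only if it is a call on level $d$, and then Lemma~\ref{lem:solve} or Lemma~\ref{lem:test} applies.

There are at most $2k\rho2^{-d}$ calls to $\Solve(d)$. Tests on level $d$ fire at most $2k(\rho+1)2^{-d}$ times, so their conditional firing probabilities have expected sum at most this number. Applying Lemma~\ref{lem:comp} for each fixed sample and averaging, we obtain
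\[
\frac1m\sum_i\epsilon_i^2\le O\Big(2^{-d-t}\rho\Big(\frac nm+\frac{k\beta^2}{m^2}\Big)\Big)=2^{-d-t}\cdot O\Big(\frac1{C_0\ln^3k}\Big).
\]
The last step uses $\sqrt k\,\beta=O(n\ln k)$, which follows from \eqref{eq:nlarge}.

Let $V$ consist of $T$ and the first $i-1$ rows of level $d$, and let $\mu_V$ and $\nu_V$ be its distributions in the two experiments. In the second experiment, $(V,S_{d,t,i})$ has distribution $\nu_V\times\cP$. By data processing, this is within distance $\epsilon_i$ of the true distribution of $(V,S_{d,t,i})$, and also within $\epsilon_i$ of $\mu_V\times\cP$. The squared distance between the latter two is $\E H^2(\cQ_{d,t,i},\cP)$, which is therefore at most $4\epsilon_i^2$.
\end{proof}

\subsection{Accuracy guarantees}

We next show that each level admits accurate weights close to the initial ones. These \emph{reference weights} are used only in the analysis.

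Let $\cF$ contain the function $f$ of every correction. For every query $g_j$ answered by $y_j$ in step 2, let it also contain $f_j=\ell(y_j,g_j(\cdot))-\ell(y_j^*,g_j(\cdot))$, where $y_j^*$ is a fixed optimal hypothesis for $g_j(\cP)$. The set $\cF$ is determined by $T$ and consists of at most $2k$ functions with values in $[-1,1]$.

For $u\ge0$ and $w>0$, let $\kl(u,w)=u\ln(u/w)-u+w$. The inequality $\ln x\le x-1$ gives
\begin{equation}\label{eq:kl}
\kl(u,w)\ge(\sqrt u-\sqrt w)^2\qquad\text{and}\qquad\kl(u,1)\le(u-1)^2.
\end{equation}
Given reference weights $u_{d,t,i}$, define the measures $u_d$ in the same way as $w_d$, and define the potential
\[
\Psi=\sum_{d,t}2^{d+t}\cdot\frac1m\sum_i\kl(u_{d,t,i},w_{d,t,i}).
\]
Let $\Psi_0$ be its value at the initial weights.

\begin{prop}\label{prop:ref}
With probability at least $0.85$, there are reference weights in $[0,2]$ such that $\Psi_0<1/192$ and $|u_d[f]-\cP[f]|\le\gamma/4$ for all $d$ and all $f\in\cF$.
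\end{prop}
\begin{proof}
Fix a level $d$ and a row $i$, and drop these two indices. We divide $\cP$ among the tiers greedily. Put $R_{-1}=\cP$, and for $t=0,\dots,L$ define, pointwise on $\Z$,
\[
G_t=\min\{R_{t-1},2\cQ_t\},\qquad R_t=R_{t-1}-G_t.
\]
Set $u_t=G_t(S_t)/\cQ_t(S_t)\in[0,2]$. The remainder $R_t$ is at most $\cP$ and vanishes unless $\cP>2\cQ_t$. Where $\cP>2\cQ_t$ we have $(\sqrt\cP-\sqrt{\cQ_t})^2\ge\cP/12$. Hence
\begin{equation}\label{eq:res}
\|R_t\|_1\le12H^2(\cQ_t,\cP).
\end{equation}

\emph{The initial potential.} Condition on $T$ and the earlier rows. In tier $0$ we have $u_0=\min\{2,\cP(S_0)/\cQ_0(S_0)\}$ and $\kl(u_0,1)\le(u_0-1)^2\le6(\sqrt{u_0}-1)^2$. The conditional mean of this is at most $6H^2(\cQ_0,\cP)$. In tier $t\ge1$ we have $\kl(u_t,\alpha^4)\le u_t\ln(2/\alpha^4)+\alpha^4$. By \eqref{eq:res}, the conditional mean of $u_t$ is
\[
\|G_t\|_1\le\|R_{t-1}\|_1\le12H^2(\cQ_{t-1},\cP).
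\]
Summing with the coefficients $2^{d+t}/m$ and applying Proposition~\ref{prop:leak}, we get
\[
\E\Psi_0=O\big(DL\log(1/\alpha)\,\lambda+2^{D+L}\alpha^4\big)=O(1/C_0+\alpha).
\]
By Markov's inequality, $\Psi_0<1/192$ except with probability $0.05$.

\emph{Accuracy.} Condition on $T$, which fixes $\cF$, and take $f\in\cF$. Row $i$ contributes $\sum_tu_tf(S_t)$ to $m\cdot u_d[f]$. This contribution has absolute value at most $2(L+1)$, and its mean given the earlier rows is $\sum_tG_t[f]=\cP[f]-R_L[f]$. Let $B_d$ be the average of $\|R_L\|_1$ over the rows of level $d$. By Azuma's inequality,
\[
|u_d[f]-\cP[f]|\le B_d+\gamma/8
\]
except with probability $2\exp(-\Omega(m\gamma^2/L^2))$. By \eqref{eq:nlarge}, the exponent has magnitude $\Omega(C_0\ln^2k)$. A union bound over $d$ and $f$ therefore costs at most $0.05$. Finally, \eqref{eq:res} and Proposition~\ref{prop:leak} give $\E\sum_dB_d\le24\cdot2^{-L}\lambda\le24\alpha\lambda$. So all $B_d$ are at most $\gamma/8$, except with probability $0.05$.
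\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:nec} gives \eqref{eq:nec}, so it remains to prove \eqref{eq:suf}.

Say that a test \emph{errs} if it fires although $\err_g(y,\tilde w_d)\le\tau-\gamma$, or fails to fire although $\err_g(y,\tilde w_d)\ge\tau+\gamma$. There are $O(k\log k)$ tests, and each errs with probability at most $e^{-\beta\gamma}=k^{-3}$. So with probability at least $0.99$ none errs.

Say that a call $\Fit(d)$ is \emph{unlucky} if level $d$ is balanced at the time of the call and it draws $\rho$ hypotheses, all with $\err_g(y,w_d)>\gamma$. By Lemma~\ref{lem:solve}(b) and Markov's inequality, the probability that some call is unlucky is at most $3k\cdot2^{-\rho}\le0.03$.

Thus, with probability greater than $2/3$, no test errs, no call is unlucky, and the reference weights of Proposition~\ref{prop:ref} exist. Fix such an execution. The rest of the argument is deterministic.

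\emph{Small potential implies balance.} Suppose that $\Psi\le\Psi_0$. Tier $0$ always has mass at most $2$. For a point in tier $t\ge1$, \eqref{eq:kl} and the triangle inequality give $w\le3\big(\alpha^4+\kl(u,\alpha^4)+\kl(u,w)\big)$. So that tier has mass at most $3(\alpha^4+2\cdot2^{-t}\Psi_0)\le2^{1-t}$. All levels are therefore balanced. It follows that a call $\Fit(d)$ does not abort and returns a hypothesis with $\err_g(\cdot,w_d)\le3\gamma$.

\emph{Corrections lower the potential.} Consider a correction at level $d$ made when $\Psi\le\Psi_0$. The test at level $d$ fired, so
\[
w_d[f]=\err_g(y,w_d)-\err_g(y',w_d)\ge\tau_d-4\gamma.
\]
Also $w_{d-1}[f]\le\err_g(y,w_{d-1})\le\tau_{d-1}+\gamma$. For $d\ge2$ this holds because the test at level $d-1$ did not fire, and for $d=1$ because $y$ was returned by $\Fit(0)$. Hence $w_d[f]-w_{d-1}[f]\ge\gamma$, whereas $u_d[f]-u_{d-1}[f]\le\gamma/2$.

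Multiplying a weight $w\le2$ by $e^a$, with $|a|\le1$, changes $\kl(u,w)$ by $-ua+w(e^a-1)\le(w-u)a+2a^2$. Truncating the result at $2$ does not increase $\kl(u,w)$, because $u\le2$. Summing over the two levels, the change in $\Psi$ is at most
\[
2^d\big(-\eta(w_d-u_d)[f]+4\eta^2\big)+2^d\big(\eta(w_{d-1}-u_{d-1})[f]+8\eta^2\big)
\le2^d\Big(-\frac{\eta\gamma}2+12\eta^2\Big)=-\frac{2^d\gamma^2}{192}.
\]
By induction, $\Psi\le\Psi_0$ throughout the execution. If there were $2^{D-d}$ corrections at level $d$, the potential would fall by at least $2^D\gamma^2/192\ge1/192>\Psi_0$. This is impossible, since $\Psi\ge0$. So the mechanism never aborts, and it answers every query in step 2.

\emph{The answers are accurate.} When $y_j$ is answered, the test at level $D$ has not fired, so $w_D[f_j]\le\tau_D+\gamma$. For $u,w\in[0,2]$, \eqref{eq:kl} gives $|u-w|\le\sqrt{8\kl(u,w)}$. By Jensen's inequality,
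\[
\|u_D-w_D\|_1\le\sum_{t\ge0}\sqrt{8\cdot2^{-D-t}\,\Psi}\le\gamma .
\]
Therefore
\[
\err(y_j,g_j(\cP))=\cP[f_j]\le u_D[f_j]+\frac\gamma4\le\tau_D+3\gamma=O\big(\alpha\log(1/\alpha)\big).\qedhere
\]
\end{proof}

\section{Applications}

To obtain error $\alpha$ from \eqref{eq:suf}, we apply it with $\alpha'=\Theta(\alpha/\log(1/\alpha))$ and with $\max\{k,\lceil1/\alpha'^2\rceil\}=\tilde O(k)$ rounds. It therefore suffices to bound $\Stab_k$.

\subsection{Upper bounds}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
Let $\mu=A(s)$, and let $\nu=A_p(s_{-p})$ be the output distribution of $A$ when $s_p$ is replaced by $\star$. Wherever $\mu>\nu$,
\[
\sqrt\mu-\sqrt\nu\le\sqrt{(\mu-e^\varepsilon\nu)_+}+(e^{\varepsilon/2}-1)\sqrt\nu,
\]
and the symmetric inequality holds elsewhere. Privacy gives $\|(\mu-e^\varepsilon\nu)_+\|_1\le\delta$, and likewise with $\mu$ and $\nu$ exchanged. So every influence is at most $4\delta+2(e^{\varepsilon/2}-1)^2\le4\delta+\varepsilon^2$, and \eqref{eq:suf} applies. For the last claim, the exponential mechanism \cite{MT07} is an $\varepsilon$-differentially private $\alpha$-ERM on $O(\log|\Y|/(\varepsilon\alpha))$ points.
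\end{proof}

\begin{proof}[Proof of the upper bounds in Corollary~\ref{cor:vc}]
The class of all functions on $v$ points is covered by Corollary~\ref{cor:dp}. For a general class we adapt the semi-private learner of \cite{BNS13,ABM19}.

Draw $u=O(v\log(1/\alpha)/\alpha)$ positions of the input uniformly and independently. For each labelling of the drawn non-null points that the class realizes, take the first hypothesis realizing it in a fixed order. By the Sauer--Shelah lemma this gives $e^{O(\alpha u)}$ candidates. By the $\varepsilon$-net theorem \cite{HW87}, with probability at least $1-\alpha/4$ some candidate disagrees with the empirical minimizer on at most $\alpha n/4$ input points. Choose a candidate $y$ with probability proportional to $\exp(-C_1u\cdot s[\ell(y,\cdot)])$. For a large constant $C_1$, its expected loss is within $\alpha/2$ of that of the best candidate. This algorithm is therefore an $\alpha$-ERM.

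Let $A_p$ replace $s_p$ by $\star$. Position $p$ is drawn with probability at most $u/n$. If it is not drawn, the candidates are the same in both runs and the likelihood ratio is $e^{\pm O(u/n)}$. So every influence is $O(u/n)$ for $n\ge u$, and $\Stab_k(\alpha)=O(uk)$.
\end{proof}

\subsection{Lower bounds}

We use the following theorem of Alon, Livni, Malliaris and Moran \cite[Theorem 1]{ALMM19}. Suppose that an algorithm learns thresholds on $[M]$ from $N$ realizable examples, with error at most $1/16$ and with probability at least $15/16$. It may be improper. If it is $(0.1,\delta)$-differentially private, with $\delta$ a sufficiently small constant multiple of $1/(N^2\log N)$, then $N=\Omega(\log^*M)$.

\begin{proof}[Proof of the lower bounds in Corollary~\ref{cor:vc}]
By \eqref{eq:nec}, it suffices to bound from below the input size $n$ of a $(1/k)$-prefix stable $\alpha$-ERM $A$. In both cases the domain contains $v$ disjoint \emph{components}.
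\begin{enumerate}
\item[(i)] For a class of VC dimension $v$, the components are the single points of a shattered set.
\item[(ii)] For halfspaces, they are the sets $\{(\mathbf e_j,u):u\in[M]\}\subset\mathbb R^{v+1}$ for $j\in[v]$. The halfspace $\{(x,u):u\ge\langle\theta,x\rangle\}$ induces an arbitrary threshold $\theta_j$ on each component.
\end{enumerate}

\emph{Reduction to one component.} Let $c$ be a small absolute constant. Put $r_0=\lceil\alpha n/c\rceil$, $v'=\min\{v,r_0\}$, $m=\lceil r_0/v'\rceil$ and $r=v'm$. For small $\alpha$, Corollary~\ref{cor:floor} gives $r\le2r_0\le n$. Let $\cS$ be the set of $m$-tuples of labelled points on a component: all such tuples in case (i), and those consistent with a threshold in case (ii). Fill the first $r$ input positions with $v'$ tuples from $\cS$, one on each of $v'$ components, and fill the rest with $\star$. The class contains a hypothesis that is optimal among all functions on every component simultaneously. So the excess loss is a sum of nonnegative contributions from the components.

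Fix a component $j$ and the tuples on the other components, and restrict the output of $A$ to component $j$. This defines an algorithm on $\cS$, and the $A_p$ define its auxiliary algorithms. Let its \emph{cost} on $s\in\cS$ be
\[
\frac km\sum_{p\le m}\Inf_p(s)+\frac1c\,\E[\text{excess loss on }s],
\]
where the excess is measured against the best function on the component. Suppose that all tuples are drawn independently from one distribution on $\cS$ and that $j$ is uniform. Then the expected cost is at most $\frac km\cdot\frac r{kv'}+\frac{\alpha n}{cr}\le2$. By the minimax theorem, some mixture of these algorithms has expected cost at most $2$ on every $s\in\cS$. By convexity of $H^2$, this mixture $B$ satisfies
\[
\sum_{p\le m}\Inf_p(s)\le2m/k\qquad\text{and}\qquad\E[\text{excess loss on }s]\le2c\qquad\text{for all }s\in\cS.
\]

\emph{Case (i).} The outputs of $B$ on the two constant labellings are at distance at least $1-4c\ge1/2$. Lemma~\ref{lem:path} gives $m\ge\sqrt k/9$.

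\emph{Case (ii).} We show that $m>ck$ if $M$ is large enough in terms of $k$. Suppose that $m\le ck$. We convert $B$ into a private learner by way of replicability, following \cite{ILPS22,GKM21,BGH23}.

Let $S$ and $S'$ be independent samples of size $m$ from a realizable distribution. The Efron--Stein inequality, applied to each coordinate of $\sqrt{B(S)}$, gives
\[
\E H^2(B(S),B(S'))\le2\E\sum_p\Inf_p(S)\le4c.
\]
Correlated sampling uses a shared random string to sample from any two distributions so that the results differ with probability at most twice the total variation distance. If $B$ is run in this way, its outputs on $S$ and $S'$ differ with probability at most $4\sqrt c$. The output on $S$ therefore has expected loss at most $2c+4\sqrt c$ on $S'$, and this equals its expected population loss. For small $c$, the two runs return the same hypothesis of loss at most $1/16$ with probability at least $0.99$. So, with probability at least $0.96$ over the string, a single such hypothesis is returned with probability at least $3/4$ over the sample.

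Now run $B$ with one string on $b=O(\log(1/\delta))$ disjoint samples. Release the most frequent output if its count, plus Laplace noise of scale $10$, exceeds $2b/3$. Otherwise release a fixed hypothesis. This is $(0.1,\delta)$-differentially private. Indeed, on neighbouring inputs either the most frequent output is the same and its count differs by at most one, or both top counts are at most $b/2+1$ and release has probability at most $\delta$. The algorithm has loss at most $1/16$ with probability at least $15/16$. Taking $\delta$ to be a sufficiently small inverse polynomial in $k$, the theorem above gives $\log^*M=O(k\log k)$. This is false for large $M$.

In both cases $m\ge2$ for small $\alpha$, which forces $v'=v$. Then $\alpha n/c\ge r_0-1\ge v(m-1)$. Hence $n=\Omega(v\sqrt k/\alpha)$ in case (i) and $n=\Omega(vk/\alpha)$ in case (ii).
\end{proof}

\begin{rem}[The prefixes are needed]\label{rem:avg}
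Consider the thresholds $\mathbf 1[u\ge\theta]$ on $[M]$, with $\theta\in[M+1]$. Given an input with points $u_1,\dots,u_n$, form the candidates $\theta_0=1$ and $\theta_p=u_p+1$, taking $\theta_p=1$ if $s_p=\star$. One of them minimizes the empirical loss. Choose candidate $p$ with probability $q_p\propto\exp(-b\cdot s[\ell(\theta_p,\cdot)])$, where $b=\ln(n+1)/\alpha$. This is an $\alpha$-ERM.

Let $A_p$ omit both point $p$ and candidate $p$. For $n\ge b$ we have $\Inf_p(s)=O(q_p+b^2/n^2)$. So the influence averaged over \emph{all} positions is $O(1/n+b^2/n^2)$, which for $k\ge1/\alpha^2$ is at most $1/k$ already at $n=\tilde O(k)$. Yet case (ii) above with $v=1$ shows that $\Ada_k(\alpha)=\tilde\Omega(k/\alpha)$ for large $M$. Thus \eqref{eq:suf} would fail by a factor of nearly $1/\alpha$ if Definition~\ref{def:prefix} used only $r=n$.
\end{rem}

\begin{thebibliography}{ALMM19}\small\setlength{\itemsep}{1pt}
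\bibitem[ABM19]{ABM19} N. Alon, R. Bassily, and S. Moran. Limits of private learning with access to public data. \emph{NeurIPS}, 2019.
\bibitem[ALMM19]{ALMM19} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
\bibitem[BGH+23]{BGH23} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
\bibitem[Bla23]{Bla23} G. Blanc. Subsampling suffices for adaptive data analysis. \emph{STOC}, 2023.
\bibitem[BNS13]{BNS13} A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. \emph{RANDOM}, 2013.
\bibitem[BNS+16]{BNS16} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
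\bibitem[CL23]{CL23} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem[CLN+16]{CLN16} R. Cummings, K. Ligett, K. Nissim, A. Roth, and Z. S. Wu. Adaptive learning with robust generalization guarantees. \emph{COLT}, 2016.
\bibitem[DFH+15]{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem[DNR+09]{DNR09} C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. \emph{STOC}, 2009.
\bibitem[FHQR24]{FHQR24} D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. \emph{NeurIPS}, 2024.
\bibitem[FS17]{FS17} V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. \emph{COLT}, 2017.
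\bibitem[FS18]{FS18} V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018.
\bibitem[GKM21]{GKM21} B. Ghazi, R. Kumar, and P. Manurangsi. User-level differentially private learning via correlated sampling. \emph{NeurIPS}, 2021.
\bibitem[GLL+26]{GLL26} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem[HU14]{HU14} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem[HW87]{HW87} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 1987.
\bibitem[ILPS22]{ILPS22} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[Jay09]{Jay09} T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{RANDOM}, 2009.
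\bibitem[LS19]{LS19} K. Ligett and M. Shenfeld. A necessary and sufficient stability notion for adaptive generalization. \emph{NeurIPS}, 2019.
\bibitem[LT25]{LT25} X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. \emph{STOC}, 2025.
\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[NSS+18]{NSS18} K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. The limits of post-selection generalization. \emph{NeurIPS}, 2018.
\bibitem[SU15]{SU15} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem[Tar03]{Tar03} G. Tardos. Optimal probabilistic fingerprint codes. \emph{STOC}, 2003.
\end{thebibliography}

\end{document}
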